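# From Normality to the Second Variation: A Short Proof of the Becerril–Rosenblueth Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Becerril and Rosenblueth studied the fixed endpoint problem of Lagrange with $C^2$ data and finitely many isoperimetric inequalities and equalities. They proved that the second variation along a minimizing extremal is nonnegative on all critical directions, provided the arc is normal when the inequalities with positive multipliers are treated as equalities. We prove this theorem, with the same hypotheses, by minimizing one explicit function on a finite-dimensional space of variations. The argument uses only compactness, the vanishing of the derivative at a minimum, and Taylor's formula.

**Keywords** Isoperimetric constraints · Second variation · Normality · Penalty functions

**Mathematics Subject Classification** 49K15 · 49K21

## 1 Introduction

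This paper gives a short, self-contained proof of the main theorem of Becerril and Rosenblueth [1, Theorem 2.4]. The classical second-order condition for isoperimetric problems [2] assumes that the first variations of the active constraints are linearly independent. Their theorem reaches the same conclusion under the weaker assumption of normality relative to a set $S_1$, in which only the inequalities with positive multipliers are turned into equalities.

We know of three earlier routes to this result. The one followed in [1] passes from normality to *properness* by a theorem of the alternative. It then passes from properness to *regularity*, using the implicit function theory for equality constraints and the closedness of the tangent cone. The finite-dimensional counterpart is the theorem of Kyparisis [3] on the strict Mangasarian–Fromovitz condition, and an extension to optimal control appears in [4].

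A second route starts from the conditions of Levitin, Milyutin and Osmolovskii [5] and Ben-Tal [6], whose multipliers depend on the critical direction. Normality relative to $S_1$ makes those multipliers unique up to scale. This deduction is brief, but it rests on a stronger theorem. Other assumptions that remove the dependence on the direction are discussed in [7].

The third route is the shortest complete one known to us, and the closest to ours. Normality implies an error bound: near the given arc, the distance to the constraint set is at most a constant times the violation of the constraints. This goes back to Robinson [8], and Ioffe [9] showed how to obtain such bounds from Ekeland's principle (see also [10, Sect. 7.1]). Working in a complete space of variations, one first turns normality into a uniform lower bound for the slope of the violation on a neighborhood. One then minimizes the violation plus a nonsmooth distance term, with constants chosen to keep the minimizer in that neighborhood. Finally, one applies the resulting bound along a critical direction and uses Taylor's formula.

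Our proof needs no such intermediate theorem. Given an arc $x_0$ and a critical direction $y$, we minimize

$$
z\mapsto |z-y|^2+\frac1\epsilon\,|v(x_0+\epsilon z)|,
$$

where $v$ is the vector of constraint violations. Comparison with $z=y$ shows that the minimizers tend to $y$, so the derivative of the quadratic term disappears in the limit. There is thus no uniform slope bound to establish, no constant or neighborhood to choose, and no nonsmooth term to differentiate. If the second variation is negative at $y$, a limit of the normalized violations contradicts the definition of normality.

The ingredients have a history. Finite-dimensional families of variations are classical [2]. Obtaining multipliers from normalized violations at penalized minimizers is McShane's method for first-order conditions [11], developed in [12–14]. The unsquared norm comes from exact penalization (see [15]), and minimizing a perturbed violation to produce feasible points is the idea of [9]. Our contribution is the rescaled function above and the direct argument it permits, which we have not seen elsewhere.

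Section 2 states the problem and the theorem, and Sect. 3 contains the proof. Section 4, on which the proof does not depend, gives an example and recovers two further known results by the same construction.

## 2 The Problem and the Main Result

We keep the notation of [1]. Fix $T=[t_0,t_1]$, points $\xi_0,\xi_1\in\mathbb R^n$, real numbers $b_1,\dots,b_q$, and $C^2$ functions $L,L_1,\dots,L_q$ from $T\times\mathbb R^n\times\mathbb R^n$ to $\mathbb R$. Let $X$ be the space of piecewise $C^1$ arcs $x\colon T\to\mathbb R^n$, and put

$$
X_e:=\{x\in X: x(t_0)=\xi_0,\ x(t_1)=\xi_1\},\qquad Y:=\{y\in X: y(t_0)=y(t_1)=0\}.
$$

Writing $\tilde x(t)=(t,x(t),\dot x(t))$, define

$$
I(x):=\int_{t_0}^{t_1}L(\tilde x(t))\,dt,\qquad I_\gamma(x):=b_\gamma+\int_{t_0}^{t_1}L_\gamma(\tilde x(t))\,dt .
$$

With $R=\{1,\dots,r\}$ and $Q=\{r+1,\dots,q\}$, problem (P) is to minimize $I$ on

$$
S:=\{x\in X_e: I_\alpha(x)\le 0\ (\alpha\in R),\ I_\beta(x)=0\ (\beta\in Q)\}.
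$$

### 2.1 First and Second Variations

The variations of $I$ along $x$ are

$$
I'(x;h):=\int_{t_0}^{t_1}\{L_xh+L_{\dot x}\dot h\}\,dt,
$$

$$
I''(x;h):=\int_{t_0}^{t_1}\{\langle h,L_{xx}h\rangle+2\langle h,L_{x\dot x}\dot h\rangle+\langle \dot h,L_{\dot x\dot x}\dot h\rangle\}\,dt,
$$

with the derivatives of $L$ evaluated at $\tilde x(t)$.

If $x_0\in X$ and $E$ is a finite-dimensional subspace of $Y$, then $z\mapsto I(x_0+z)$ is $C^2$ on $E$. Its first and second derivatives in the direction $h$ are $I'(x_0+z;h)$ and $I''(x_0+z;h)$. To see this, split $T$ at the finitely many corners of $x_0$ and of the arcs in a basis of $E$, and differentiate under the integral sign. The same notation and remark apply to each $I_\gamma$ and to linear combinations of these functionals.

### 2.2 Extremals and Normality Relative to $S_1$

**Definition 2.1** A pair $(x_0,\lambda)\in S\times\mathbb R^q$ is an *extremal* if

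- i. $\lambda_\alpha\ge0$ and $\lambda_\alpha I_\alpha(x_0)=0$ $(\alpha\in R)$;
- ii. $J:=I+\sum_1^q\lambda_\gamma I_\gamma$ satisfies $J'(x_0;h)=0$ for all $h\in Y$.

Given an extremal, let $A:=\{\alpha\in R:\lambda_\alpha=0\}$, $B:=\{1,\dots,q\}\setminus A$, and

$$
S_1:=\{x\in X_e: I_\alpha(x)\le0\ (\alpha\in A),\ I_\beta(x)=0\ (\beta\in B)\}.
$$

Each term $\lambda_\gamma I_\gamma$ is nonpositive on $S$ and vanishes at $x_0$. Hence $S_1=\{x\in S:J(x)=I(x)\}$ and $x_0\in S_1$.

**Definition 2.2** The arc $x_0$ is *normal relative to $S_1$* if no nonzero $\mu\in\mathbb R^q$ satisfies

- i. $\mu_\alpha\ge0$ and $\mu_\alpha I_\alpha(x_0)=0$ $(\alpha\in A)$;
- ii. $\sum_1^q\mu_\gamma I'_\gamma(x_0;h)=0$ for all $h\in Y$.

*Normality relative to $S$* is defined in the same way, with $R$ in place of $A$.

The following is [1, Theorem 2.4].

**Theorem 2.1** *Let $(x_0,\lambda)$ be an extremal such that $x_0$ solves (P) and is normal relative to $S_1$. Then $J''(x_0;y)\ge0$ for every $y\in Y$ satisfying*

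- a. $I'_\alpha(x_0;y)\le0$ $(\alpha\in A,\ I_\alpha(x_0)=0)$;
- b. $I'_\beta(x_0;y)=0$ $(\beta\in B)$.

## 3 Penalization, Optimality and Normality

For $x\in X_e$, define the *violation* $v(x)\in\mathbb R^q$ by

$$
v_\alpha(x):=\max\{I_\alpha(x),0\}\quad(\alpha\in A),\qquad v_\beta(x):=I_\beta(x)\quad(\beta\in B),
$$

so that $v(x)=0$ exactly when $x\in S_1$.

*Proof of Theorem 2.1* Let $y\in Y$ satisfy (a) and (b).

*Step 1: Penalization.* The linear map $D(h):=(I'_1(x_0;h),\dots,I'_q(x_0;h))$ sends $Y$ into $\mathbb R^q$, so there is a finite-dimensional subspace $E\subset Y$ with $y\in E$ and $D(E)=D(Y)$. Give $E$ any inner product, and write $|\cdot|$ for the Euclidean norms of $E$ and $\mathbb R^q$. For $\epsilon>0$, the function

$$
f_\epsilon(z):=|z-y|^2+\frac1\epsilon\,|v(x_0+\epsilon z)|\qquad(z\in E)
$$

is continuous and tends to infinity with $|z|$. Let $z_\epsilon$ minimize it, and put $x_\epsilon:=x_0+\epsilon z_\epsilon\in X_e$.

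We have $v_\gamma(x_0+\epsilon y)=o(\epsilon)$ for every $\gamma$. This follows from (a) and (b) if $I_\gamma(x_0)=0$, and from continuity if $I_\gamma(x_0)<0$. Therefore

$$
|z_\epsilon-y|^2\le f_\epsilon(z_\epsilon)\le f_\epsilon(y)\to0\qquad(\epsilon\to0).\tag{1}
$$

*Step 2: Optimality.* Suppose that $J''(x_0;y)<0$. Since $J(x_0)=I(x_0)$ and $J'(x_0;\cdot)=0$ on $E$, Taylor's formula and (1) give

$$
J(x_\epsilon)=I(x_0)+\tfrac12\epsilon^2J''(x_0;y)+o(\epsilon^2)<I(x_0)
$$

for small $\epsilon$. But $J=I\ge I(x_0)$ on $S_1$. Hence $v(x_\epsilon)\neq0$ for small $\epsilon$.

*Step 3: Normality.* Put $\mu^\epsilon:=v(x_\epsilon)/|v(x_\epsilon)|$. The function $s\mapsto\max\{s,0\}^2$ is $C^1$, with derivative $2\max\{s,0\}$. Since $v(x_\epsilon)\ne0$, it follows that $f_\epsilon$ is differentiable at its minimizer $z_\epsilon$, and so

$$
2\langle z_\epsilon-y,h\rangle+\sum_\gamma\mu^\epsilon_\gamma I'_\gamma(x_\epsilon;h)=0\qquad(h\in E).\tag{2}
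$$

Along some sequence $\epsilon\to0$, the vectors $\mu^\epsilon$ converge to a unit vector $\mu$. By (1) and (2), $\sum_\gamma\mu_\gamma I'_\gamma(x_0;h)=0$ for all $h\in E$, and hence for all $h\in Y$ because $D(E)=D(Y)$. For $\alpha\in A$ we have $\mu_\alpha^\epsilon\ge0$, and $\mu^\epsilon_\alpha=0$ for small $\epsilon$ if $I_\alpha(x_0)<0$. Thus $\mu\neq0$ satisfies (i) and (ii) of Definition 2.2, contradicting normality. $\square$

**Remark 3.1** All norms on $E$ are equivalent, so $z_\epsilon\to y$ and $x_\epsilon\to x_0$ in the weak norm $\|x\|=\sup_t\{|x(t)|^2+|\dot x(t)|^2\}^{1/2}$. Instead of solving (P), it is therefore enough that $x_0$ be a local minimizer of $I$ on $S_1$ in this norm.

## 4 An Example and Applications

The following example identifies the multiplier that the proof constructs. It also shows that normality relative to $S$ would not suffice in Theorem 2.1.

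**Example 4.1** Take $T=[0,1]$, $n=1$, $\xi_0=\xi_1=0$, $r=q=2$, and

$$
I(x)=-\int_0^1x\,dt,\qquad I_1(x)=\int_0^1(x-\dot x^2)\,dt,\qquad I_2(x)=\int_0^1x\,dt .
$$

Since $I=-I_2\ge0$ on $S$, the arc $x_0\equiv0$ solves (P). Both constraints have first variation $\int_0^1h\,dt$ along $x_0$, so $x_0$ is normal relative to $S$.

The multiplier $\lambda=(1,0)$ gives an extremal with $J(x)=-\int_0^1\dot x^2dt$, $A=\{2\}$ and $B=\{1\}$. The direction $y(t)=\sin2\pi t$ satisfies (a) and (b), yet $J''(x_0;y)=-4\pi^2$. By Step 3, every limit point $\mu$ of $\mu^\epsilon$ as $\epsilon\to0$ is a unit vector with $\mu_1+\mu_2=0$ and $\mu_2\ge0$. Hence $\mu^\epsilon\to(-1,1)/\sqrt2$, and this vector shows that $x_0$ is not normal relative to $S_1$.

Steps 1 and 3 involve only the constraints, so they can be reused. For $x_0\in S$, write

$$
\mathcal R_S(x_0):=\{y\in Y: I'_\alpha(x_0;y)\le0\ (\alpha\in R,\ I_\alpha(x_0)=0),\ I'_\beta(x_0;y)=0\ (\beta\in Q)\}.
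$$

We first recover the implication from normality to regularity [1, Sect. 3].

**Proposition 4.1** *Let $x_0\in S$ be normal relative to $S$, and let $y\in\mathcal R_S(x_0)$. Then there are arcs $x_\epsilon\in S$, defined for all small $\epsilon>0$, such that $(x_\epsilon-x_0)/\epsilon\to y$ in the weak norm.*

*Proof* Carry out Step 1 with $A=R$ and $B=Q$. If $v(x_\epsilon)\ne0$ along a sequence $\epsilon\to0$, then Step 3 contradicts normality. Hence $x_\epsilon\in S$ for small $\epsilon$, and (1) gives the convergence. $\square$

Treating the cost as one more constraint yields, for (P), the condition of [5, 6], in which the multipliers may depend on the direction and normality is not assumed.

**Theorem 4.1** *Let $x_0$ solve (P), and let $y\in\mathcal R_S(x_0)$ satisfy $I'(x_0;y)\le0$. Then there is $(\mu_0,\dots,\mu_q)\neq0$ such that*

- i. *$\mu_0\ge0$, $\mu_\alpha\ge0$ and $\mu_\alpha I_\alpha(x_0)=0$ $(\alpha\in R)$;*
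- ii. *$K:=\mu_0I+\sum_1^q\mu_\gamma I_\gamma$ satisfies $K'(x_0;\cdot)=0$ on $Y$ and $K''(x_0;y)\ge0$.*

*Proof* Take $A=R$, $B=Q$ and $I_0:=I-I(x_0)$. Adjoin to $D$ the component $I'(x_0;\cdot)$, and to $v$ the component $v_0:=\max\{I_0+\epsilon^3,0\}$. Since $v_0(x_0+\epsilon y)=o(\epsilon)$, Step 1 still gives (1). Since $x_0$ solves (P), the enlarged vector $v$ vanishes nowhere on $X_e$. Step 3 therefore gives (2) and, along a sequence $\epsilon\to0$, a unit limit $\mu$ of $\mu^\epsilon$ that satisfies (i) and $K'(x_0;\cdot)=0$ on $Y$.

Put $K_\epsilon:=\sum_0^q\mu_\gamma^\epsilon I_\gamma$ and $h_\epsilon:=z_\epsilon-y$. For small $\epsilon$ the inactive constraints have zero coefficients, so $K_\epsilon(x_0)=0$ and $K'_\epsilon(x_0;y)\le0$. By (2), $K'_\epsilon(x_\epsilon;h_\epsilon)=-2|h_\epsilon|^2\le0$. Since the functionals are $C^2$ on $x_0+E$ and $|\mu^\epsilon|=1$,

$$
K'_\epsilon(x_0;z_\epsilon)\le K'_\epsilon(x_0;h_\epsilon)-K'_\epsilon(x_\epsilon;h_\epsilon)=O(\epsilon|h_\epsilon|)=o(\epsilon).
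$$

The definition of $\mu^\epsilon$ gives $K_\epsilon(x_\epsilon)=|v(x_\epsilon)|-\mu_0^\epsilon\epsilon^3\ge-\epsilon^3$. Along the chosen sequence, Taylor's formula now yields

$$
-\epsilon^3\le\epsilon K'_\epsilon(x_0;z_\epsilon)+\tfrac12\epsilon^2K''_\epsilon(x_0;z_\epsilon)+o(\epsilon^2)\le\tfrac12\epsilon^2K''(x_0;y)+o(\epsilon^2).
$$

Dividing by $\epsilon^2$ and passing to the limit, we obtain $K''(x_0;y)\ge0$. $\square$

## 5 Conclusions

The theorem of Becerril and Rosenblueth follows directly from the definition of normality relative to $S_1$. Along a minimizing extremal, a critical direction with negative second variation forces the penalized minimizers to violate the constraints of $S_1$. Their normalized violations then produce a multiplier that normality excludes. Properness, tangent cones, theorems of the alternative, implicit functions and error bounds are not needed.

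The argument uses the finiteness of the number of constraints twice: to choose $E$, and to extract a nonzero limit of the vectors $\mu^\epsilon$. Problems with pointwise constraints would require a substitute for both steps.
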